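# On the strong subregularity of the Pontryagin optimality mapping under martingale disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize a two-norm strong metric subregularity property of the Pontryagin system of a Mayer problem. The disturbances are random and small only in a negative Sobolev norm, and the endpoint constraints are imposed in expectation. The adjoint equation may contain an arbitrary martingale, which is not counted as a disturbance. The reference extremal is deterministic and piecewise regular, with finitely many simple transversal corners.

For $1<r\le\infty$, the $L^r$ norm of the error is locally bounded by a multiple of that of the residual if and only if three conditions hold: the accessory boundary value problem is nondegenerate, the free-endpoint Jacobi condition is satisfied, and $r$ exceeds an explicit critical exponent $r_*$. This exponent can be arbitrarily large even at a global minimizer with quadratic growth.

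Two further results concern problems with fixed initial state, free terminal state and bounded data. For affine problems we find the least weight of the second variation in a growth condition that guarantees the mean square estimate. For well-posed problems whose minimizer is an extremal of the above type satisfying the Jacobi condition, optimal controls under additive noise of size $\varepsilon$ converge with order $\varepsilon$ in all moments.

**Keywords:** optimal control, Mayer's problem, metric subregularity, broken extremal, stochastic maximum principle, Doob's inequality

**AMS Classification:** 49K40, 49K45, 60G44

## 1 Introduction

We study the stability of extremals of the problem

$$\text{minimize } \varphi_0(q),\qquad \dot x=h(x,u),\quad u(t)\in U,\quad \psi(q)=0,\quad \varphi(q)\le 0, \tag{1}$$

where $t\in[0,1]$, $x(t)\in\mathbb R^n$ and $q=(x(0),x(1))$. For $y=(x,p)$ put

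$$H(y,u)=\langle p,h(x,u)\rangle,\qquad F(y,u)=\big(h(x,u),\,-h_x(x,u)^\top p\big),$$

$$l(q,\alpha,\beta)=\varphi_0(q)+\langle\alpha,\varphi(q)\rangle+\langle\beta,\psi(q)\rangle .$$

Let $\Gamma$ be the set of pairs $(y,u)$ such that $u$ minimizes $H(y,\cdot)$ over $U$. Suppose that the control may depend on information arriving in the course of time, and that the cost and the constraints are understood in expectation. Then the Pontryagin conditions read

$$\begin{gathered}
dy=F(y,u)\,dt+(0,dM),\qquad (y(t),u(t))\in\Gamma,\\
p(1)=\nabla_{x_1}l,\qquad p(0)=-\mathbb E\nabla_{x_0}l,\qquad \mathbb E\psi(q)=0,\qquad \min(\alpha,-\mathbb E\varphi(q))=0 .
\end{gathered}\tag{2}$$

Here $M$ is an unknown martingale, and the minimum is taken componentwise. The classical extremals are the deterministic solutions, for which $M=0$.

Strong metric subregularity means that the distance from a reference solution is bounded by a multiple of the residual. Osmolovskii and Veliov [13] proved a two-norm version of this property for problem (1) with unconstrained control, under the strict Mangasarian–Fromovitz condition and coercivity on the critical cone. Later developments are surveyed in [8]. Theorem 4.2 of [13] admits disturbances of the adjoint equation from $(W^{1,1})^*$, which can make $p$ discontinuous. The authors leave open whether such disturbances are of practical interest.

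System (2) is a natural source of them, since the paths of $dM$ are disturbances of this kind. However, a deterministic theorem applied path by path only bounds the error in terms of $M$, and $M$ is itself part of the error. We ask when the error, including $M$, is bounded by the residual of (2) alone.

We answer this question for piecewise regular extremals with finitely many simple transversal corners $\tau_j$ (Assumption 2.1). Two numbers are classically attached to a corner. One is the slope $D_j>0$ of the switching function. The other is the denominator $b_j$ in the jump condition for the Riccati equation. Sufficient conditions for optimality require $b_j>0$; see [10, 11], and [1] for a recent second order theory of piecewise regular extremals.

Theorem 4.1 states that subregularity in $L^r$, $1<r\le\infty$, is equivalent to ordinary subregularity, the free-endpoint Jacobi condition, and the inequality

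$$r>r_*:=\max\{1,\ D_1/b_1,\dots,D_N/b_N\}. \tag{3}$$

The threshold comes from the sharp constant in Doob's inequality. In particular, a single corner with $D_j\ge 2b_j$ destroys the mean square estimate.

This also gives a meaning to a known gap for problems that are affine in the control. If $\mathcal J$ is the cost functional, quadratic growth of $\mathcal J'+\frac12\mathcal J''$ implies local optimality. Subregularity was obtained in [12] under the stronger requirement of quadratic growth of $\mathcal J'+\mathcal J''$; see also [4]. For a fixed initial and a free terminal state, we show that the stronger condition gives the mean square estimate for (2) without any assumption on the switching structure. No smaller weight of $\mathcal J''$ does so.

Residual estimates are used to justify numerical methods for backward and forward–backward stochastic equations [2, 7, 14]. For coupled systems, those results assume Lipschitz coefficients together with weak coupling or monotonicity. Here the Hamiltonian vector field may be discontinuous, neither of the last two conditions is assumed, and the criterion is exact. On the other hand, those papers treat random reference solutions, whereas ours is deterministic.

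Several of our tools are borrowed. Decoupling a linear forward–backward system by a Riccati equation is standard [9]. The martingales used for necessity are discrete versions of those showing that Doob's constant is sharp [5], and they resemble the bursting bubbles of [3].

Section 2 contains the definitions and assumptions. Section 3 proves a scalar martingale inequality and its sharpness. Section 4 applies it to problem (1) and gives the main theorem. Section 5 treats affine problems and small noise.

## 2 Preliminaries

### 2.1 Strong metric subregularity under martingale disturbances

Throughout, $U\subset\mathbb R^m$ is closed, and $h$, $h_x$ are locally Lipschitz. Hence $\Gamma$ is closed. The functions $\varphi_0,\varphi,\psi$ are of class $C^2$ with bounded first and second derivatives. These bounds are no restriction in local statements. We fix a deterministic solution $\hat s=(\hat y,\hat u,0,\hat\alpha,\hat\beta)$ of (2), with endpoints $\hat q$.

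A *basis* is a probability space with a filtration $(\mathcal F_t)_{t\in[0,1]}$ satisfying the usual conditions, with $\mathcal F_0$ trivial. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\mathbb E_tX$ for the càdlàg version of $\mathbb E[X|\mathcal F_t]$. Doob's inequality states that

$$\big\|\sup_t|\mathbb E_tX|\big\|_r\le (1-1/r)^{-1}\|X\|_r,\qquad 1<r\le\infty. \tag{4}$$

A *process* is a tuple $s=(y,u,M,\alpha,\beta)$ such that:

- $y=(x,p)$ is adapted and càdlàg, and $x(1)$ is integrable;
- $u$ is progressively measurable, takes values in $U$, and has bounded paths;
- $M$ is a càdlàg martingale with $M(0)=0$;
- $\alpha$ and $\beta$ are deterministic vectors.

Put $\Delta=y-\hat y$. The *deviation* and the *residual* of $s$ are the random variables

$$d=\sup_t|\Delta(t)|+\|u-\hat u\|_{L^1}+\sup_t|M(t)|+|\alpha-\hat\alpha|+|\beta-\hat\beta|,$$

$$\begin{aligned}
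z={}&\sup_t\Big|y(t)-y(0)-\int_0^tF(y,u)\,dt'-(0,M(t))\Big|+\operatorname*{ess\,sup}_t\operatorname{dist}\big((y(t),u(t)),\Gamma\big)\\
&+|p(1)-\nabla_{x_1}l|+|p(0)+\mathbb E\nabla_{x_0}l|+|\mathbb E\psi(q)|+|\min(\alpha,-\mathbb E\varphi(q))| ,
\end{aligned}$$

where $l$ is evaluated at $(q,\alpha,\beta)$. The first term of $z$ measures the disturbances of the differential equations through their primitives, that is, in $W^{-1,\infty}$. White noise is therefore admitted.

**Definition 2.1** *System (2) is $r$-subregular at $\hat s$ if there exist $a>0$ and $\kappa$ such that, on every basis and for every process,*

$$d\le a\ \text{ and }\ z\le a\ \text{ a.s.}\quad\Longrightarrow\quad \|d\|_r\le\kappa\|z\|_r. \tag{5}$$

As in [13], the neighborhood is taken in a strong norm and the estimate in a weaker one. By *ordinary subregularity* we mean (5) for deterministic processes only.

### 2.2 Broken extremals and Jacobi fields

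**Assumption 2.1** There are points $0=\tau_0<\tau_1<\dots<\tau_{N+1}=1$, $N\ge0$, and Lipschitz maps $u_j$ from neighborhoods of $\hat y([\tau_j,\tau_{j+1}])$ into $U$, such that $\hat u=u_j(\hat y)$ on $(\tau_j,\tau_{j+1})$. The functions

$$H_j(y)=H(y,u_j(y)),\qquad X_j(y)=F(y,u_j(y)),\qquad S_j=H_{j-1}-H_j$$

have the following properties.

(i) $H_j$ is differentiable and $\nabla H_j(y)=\nabla_yH(y,u_j(y))$. The field $X_j$ is differentiable at $\hat y(t)$ for a.e. $t\in(\tau_j,\tau_{j+1})$.

(ii) If $t\in[\tau_j,\tau_{j+1}]$ is not one of the *corners* $\tau_1,\dots,\tau_N$, then $u_j(y)$ is the only minimizer of $H(y,\cdot)$ for $y$ near $\hat y(t)$.

(iii) For $y$ in a neighborhood $O_j$ of $\hat y(\tau_j)$, $1\le j\le N$, the only minimizer is $u_{j-1}(y)$ if $S_j(y)<0$, and $u_j(y)$ if $S_j(y)>0$. If $S_j(y)=0$, both are minimizers, and every minimizer $u$ satisfies, with some $\chi\in[0,1]$,

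$$u=\chi u_{j-1}(y)+(1-\chi)u_j(y),\qquad F(y,u)=\chi X_{j-1}(y)+(1-\chi)X_j(y). \tag{6}$$

(iv) $D_j:=\langle\nabla S_j,X_j\rangle(\hat y(\tau_j))>0$ for $1\le j\le N$.

There are two standard cases. The first is a bang-bang extremal with simple transversal switchings between adjacent vertices of a polytope. The second is an extremal of a smooth problem with $U=\mathbb R^m$, along which $H$ has one nondegenerate global minimizer on the arcs and two at each transversal corner, provided that minimizers cannot escape to infinity.

Write

$$n_j=\nabla S_j(\hat y(\tau_j))=(c_j,f_j),\qquad g_j=(X_{j-1}-X_j)(\hat y(\tau_j))=(f_j,-c_j).$$

Then $\langle n_j,g_j\rangle=0$. Hence $t\mapsto S_j(\hat y(t))$ has slope $D_j$ on both sides of $\tau_j$. Since $g_j\ne0$, we may assume that $u_{j-1}\ne u_j$ on $O_j$.

By (i), the bounded measurable matrix $\mathcal A(t)=X_j'(\hat y(t))$, $t\in(\tau_j,\tau_{j+1})$, has the form

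$$\mathcal A=\begin{pmatrix}A&-B\\-Q&-A^\top\end{pmatrix},\qquad B=B^\top,\quad Q=Q^\top .$$

A *Jacobi field* is a right-continuous function $\bar y=(\bar x,\bar p)$ that solves $\dot{\bar y}=\mathcal A\bar y$ between the corners and, with some numbers $\bar\xi_j$, satisfies

$$\bar y(\tau_j)=\bar y(\tau_j-)+g_j\bar\xi_j,\qquad D_j\bar\xi_j+\langle n_j,\bar y(\tau_j-)\rangle=0. \tag{7}$$

It is determined linearly by its initial value. The number $\bar\xi_j$ is the variation of the $j$-th corner time.

Let $I_0$ and $I_1$ be the sets of active inequality constraints with $\hat\alpha_i=0$ and $\hat\alpha_i>0$, respectively. Derivatives without arguments are taken at the reference point. We consider two conditions.

**Condition (K).** The zero triple is the only triple $(\bar y,\bar\alpha,\bar\beta)$ in which $\bar y$ is a Jacobi field and, for $\bar q=(\bar x(0),\bar x(1))$,

$$\begin{gathered}
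(-\bar p(0),\bar p(1))=l_{qq}\bar q+\varphi'^{\top}\bar\alpha+\psi'^{\top}\bar\beta,\qquad \psi'\bar q=0,\\
\bar\alpha_i=0\ \ (i\notin I_0\cup I_1),\qquad \varphi_i'\bar q=0\ \ (i\in I_1),\qquad \min(\bar\alpha_i,-\varphi_i'\bar q)=0\ \ (i\in I_0).
\end{gathered}\tag{8}$$

**Condition (J).** The Riccati equation

$$\dot P+PA+A^\top P+Q-PBP=0,\qquad P(1)=l_{x_1x_1},$$

has a bounded solution backward on the whole of $[0,1]$, with the following rule at the corners. For $P_j^\pm=P(\tau_j\pm)$,

$$w_j:=c_j+P_j^+f_j,\qquad b_j:=D_j+\langle f_j,w_j\rangle>0,\qquad P_j^-=P_j^+-w_jw_j^\top/b_j. \tag{9}$$

Condition (K) is equivalent to ordinary subregularity (Remark 4.1). Condition (J) is the Jacobi condition for the endpoint Lagrangian with a free right end. Under (J) we define $r_*$ by (3).

Substitution in (7) shows that the relation $\bar p=P\bar x$ is preserved along Jacobi fields. For fields satisfying it,

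$$\bar x(\tau_j)=\big(\mathrm{Id}-f_jw_j^\top/b_j\big)\,\bar x(\tau_j-).$$

The determinant of this matrix is $D_j/b_j$. Thus the ratios in (3) are the factors by which the field of extremals changes volume at the corners.

## 3 A switching inequality for martingales

This section treats a scalar model of a corner. The sign of a switching function determines a delay $\zeta$, while the switching function depends on the current forecast of $\zeta$.

**Proposition 3.1** *Let $1<r\le\infty$ and $k<1-1/r$. Let $\theta$ be an $\mathcal F_{t^-}$-measurable variable with values in $[t^-,t^+]\subset[0,1]$, and let $\chi$ be progressively measurable with values in $[0,1]$. Put*

$$\zeta=\int_{t^-}^{t^+}\big(\chi(t)-\mathbf 1_{t<\theta}\big)\,dt,\qquad Z(t)=\mathbb E_t\zeta .$$

*Suppose that $e\ge0$ is a random variable such that, almost surely, for a.e. $t\in[t^-,t^+]$,*

$$\chi(t)>0\ \Rightarrow\ t-\theta-kZ(t)\le e,\qquad \chi(t)<1\ \Rightarrow\ t-\theta-kZ(t)\ge-e .$$

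*Then $\|\zeta\|_r\le C\|e\|_r$, where $C$ depends only on $k$ and $r$.*

**Proof.** We may assume $\|e\|_r<\infty$. Let $v=\chi-\mathbf 1_{t<\theta}$. Where $v>0$ we have $0\le t-\theta\le kZ(t)+e$. Where $v<0$ we have $0<\theta-t\le-kZ(t)+e$. Since $|v|\le1$,

$$\zeta^+\le e+\sup_t\,(kZ(t))^+,\qquad \zeta^-\le e+\sup_t\,(-kZ(t))^+. \tag{10}$$

If $k\ge0$, then (4) and (10) give

$$\|\zeta\|_r\le\|e\|_r+\frac{k}{1-1/r}\|\zeta\|_r .$$

The claim follows because $\zeta$ is bounded.

Let $k<0$, and put $\zeta_t=\int_{t^-}^tv\,dt'$. On the event $\{t\ge\theta\}\in\mathcal F_t$ we have $\zeta\ge\zeta_t$, hence $Z(t)\ge\zeta_t$. Therefore $v(t)>0$ and $\zeta_t>0$ together imply $0\le t-\theta\le e$. It follows that

$$\zeta^+=\int_{t^-}^{t^+}v(t)\,\mathbf 1_{\zeta_t>0}\,dt\le e .$$

Thus $Z(t)\le\mathbb E_te$, and (10) yields $\zeta^-\le e+|k|\sup_t\mathbb E_te$. Another application of (4) finishes the proof. □

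To show that the bound on $k$ is exact we use the following objects. A *$k$-pattern* consists of:

- an interval $[\sigma_-,\sigma_+]$ with $\sigma_-\le0<\sigma_+$;
- a finite probability space with a right-continuous filtration on this interval, trivial at $\sigma_-$;
- a stopping time $\zeta\in[\sigma_-,\sigma_+)$ and a martingale $Z$ such that

$$\sigma-kZ(\sigma)\le0\ \text{ for }\sigma<\zeta,\qquad \sigma-kZ(\sigma)\ge0\ \text{ for }\sigma\ge\zeta. \tag{11}$$

We write $V=Z(\sigma_+)$. A pattern can be prolonged to any larger $\sigma_+$ by keeping $Z$ constant.

**Proposition 3.2** *Let $k>0$ and $1<r\le\infty$. If there is a constant $C$ such that $\|\zeta\|_r\le C\|V-\zeta\|_r$ for all $k$-patterns, then $k<1-1/r$.*

**Proof.** If $k\ge1$, the pattern with $\sigma_-=\zeta=-1$ and $Z\equiv-1$ violates the inequality. Hence $k<1$, which settles the case $r=\infty$.

Let $r<\infty$. Take $\lambda>1$ and an integer $L\ge1$, and put $\varrho=(1-k)/(\lambda-k)$. Let $\zeta$ take the values $1,\lambda,\dots,\lambda^L$, with

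$$\mathbb P(\zeta\ge\lambda^i)=\varrho^i,\qquad V=\begin{cases}\zeta,&\zeta<\lambda^L,\\ \lambda^L/k,&\zeta=\lambda^L.\end{cases} \tag{12}$$

Set $\sigma_-=0$ and take $\sigma_+>\lambda^L$. Use the filtration generated by the events $\{\zeta\le\sigma\}$, and let $Z$ be the martingale with terminal value $V$. Since $k(1-\varrho)+\varrho\lambda=1$, backward induction gives

$$\mathbb E[V\mid\zeta\ge\lambda^i]=\lambda^i/k .$$

For $\sigma<\zeta$, therefore, $kZ(\sigma)$ is the first of the numbers $\lambda^i$ that exceeds $\sigma$. For $\sigma\ge\zeta$ we have $kZ(\sigma)=kV\le\zeta$. Thus (11) holds.

Next,

$$\mathbb E\zeta^r\ge(1-\varrho)\sum_{i=0}^{L-1}(\varrho\lambda^r)^i,\qquad \mathbb E|V-\zeta|^r=(1/k-1)^r(\varrho\lambda^r)^L .$$

The hypothesis gives $(1-\varrho)\sum_{i=1}^L(\varrho\lambda^r)^{-i}\le C_1$, with $C_1$ independent of $L$ and $\lambda$. Letting $L\to\infty$, we obtain $\varrho\lambda^r-1\ge(1-\varrho)/C_1$. Divide by $\lambda-1$ and let $\lambda\to1$. Then

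$$r-\frac1{1-k}\ge\frac1{C_1(1-k)}>0 ,$$

which is the assertion. □

## 4 Application of the abstract result: subregularity in the Mayer problem

Assumption 2.1 is in force in this section. For a path $y=\hat y+\Delta$ we use the linearized switching functions

$$\bar S_j(t)=D_j(t-\tau_j)+\langle n_j,\Delta(t)\rangle .$$

### 4.1 Sufficiency

For small $\delta>0$, call $T_j=[\tau_j-\delta,\tau_j+\delta]$ the $j$-th *window*. Constants denoted by $C$, and those implied by $O(\cdot)$, do not depend on $\delta$, the basis or the process.

Given a process, let $(y',u')(t)$ be a point of $\Gamma$ nearest to $(y,u)(t)$, chosen by a fixed Borel selection. For $t\in T_j$ with $y'(t)\in O_j$, let $\chi_j(t)$ be the coefficient in the representation (6) of $(y',u')(t)$. For the other $t\in T_j$ put $\chi_j(t)=\mathbf 1_{t<\tau_j}$. Then $\chi_j$ is progressively measurable. Define the accumulated delay

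$$\xi_j(t)=\int_{[0,t]\cap T_j}\big(\chi_j(t')-\mathbf 1_{t'<\tau_j}\big)\,dt' .$$

**Lemma 4.1** *There is a function $\omega(\delta)\ge\delta$, tending to zero with $\delta$, with the following property. For every small $\delta$ there are $a\in(0,\delta^2]$ and $K_\delta\ge1$ such that, for every process and for*

$$e=\omega(\delta)\,d+K_\delta\,\big(z+d\,\mathbf 1_{d>a}\big), \tag{13}$$

*the following relations hold almost surely:*

$$\sup_t\Big|\Delta(t)-\Delta(0)-\int_0^t\mathcal A\Delta\,dt'-\sum_jg_j\xi_j(t)-(0,M(t))\Big|\le e, \tag{14}$$

$$\chi_j>0\ \Rightarrow\ \bar S_j\le e,\qquad \chi_j<1\ \Rightarrow\ \bar S_j\ge-e\qquad\text{a.e. on }T_j, \tag{15}$$

$$d\le C\big(\sup|\Delta|+|\alpha-\hat\alpha|+|\beta-\hat\beta|\big)+e. \tag{16}$$

*Moreover, the remainders of the first order expansions of $\nabla_ql(q,\alpha,\beta)$, $\psi(q)$ and $\varphi(q)$ at the reference point are bounded by $e$.*

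**Proof.** First consider a path with $d\le a$ and $z\le a$, where $a$ is sufficiently small in dependence on $\delta$. Put $\rho=\sup|\Delta|+z$.

On the $j$-th arc, outside the windows, Assumption 2.1(ii) and compactness give $u'=u_j(y')$. Hence $|u-\hat u|\le C\rho$, and

$$|F(y,u)-F(\hat y,\hat u)-\mathcal A\Delta|\le\omega(t,\delta)|\Delta|+Cz .$$

Here $\omega(t,\delta)$ is the differentiability modulus of $X_j$ at $\hat y(t)$ on a ball of radius $\delta$. It is bounded, and its integral tends to zero with $\delta$ by dominated convergence.

On $T_j$, Assumption 2.1(iii) shows that $\chi_j>0$ implies $S_j(y)\le Cz$, and $\chi_j<1$ implies $S_j(y)\ge-Cz$. Since $\nabla S_j$ is Lipschitz,

$$S_j(y(t))=\bar S_j(t)+O\big(\delta(|t-\tau_j|+\rho)\big). \tag{17}$$

Consequently there is a constant $C_1$ such that, for $|t-\tau_j|>C_1\rho$, we have $\chi_j=\mathbf 1_{t<\tau_j}$ and $\bar S_j$ has the sign of $t-\tau_j$. For $|t-\tau_j|\le C_1\rho$, the error in (17) is $O(\delta\rho)$. This proves (15), and also

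$$\int_{T_j}|\chi_j-\mathbf 1_{t<\tau_j}|\,dt\le2C_1\rho .$$

By (6), on $T_j$,

$$F(y,u)-F(\hat y,\hat u)=(\chi_j-\mathbf 1_{t<\tau_j})\big(g_j+O(\delta)\big)+O(\rho).$$

Integration gives (14). We also obtain $\|u-\hat u\|_{L^1}\le C\rho$, and then $\sup|M|\le C\rho$ from the definition of $z$. This gives (16). The statement about the endpoint functions follows from Taylor's formula.

On every other path, each quantity to be bounded by $e$ is at most $C(d+\delta)$. On such a path

$$d+\delta\le(1+\delta/a)(z+d\,\mathbf 1_{d>a}),$$

so it suffices to take $K_\delta$ large. □

**Proposition 4.1** *Let (K) and (J) hold, and let $r_*<r\le\infty$. Then there exist $a>0$ and $\kappa$ such that every process on every basis satisfies*

$$\|d\|_r\le\kappa\big(\|z\|_r+\|d\,\mathbf 1_{d>a}\|_r\big). \tag{18}$$

**Proof.** Take $a$ and $e$ from Lemma 4.1. The number $\delta$ will be fixed at the end. Since $\|d\|_r\le a+\|d\mathbf 1_{d>a}\|_r$, we may assume that $\|d\|_r\le2a$. We may also assume that $\|z\|_r<\infty$.

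We write $X\simeq X'$ if

$$\big\|\sup_t|X-X'|\big\|_r\le C\|e\|_r,$$

the supremum being taken over the times under consideration. By (4), the relation $X\simeq X'$ between random variables implies $\mathbb E_tX\simeq\mathbb E_tX'$.

Let $\tilde y=(\tilde x,\tilde p)$ be the adapted solution of

$$\tilde y(t)=\Delta(0)+\int_0^t\mathcal A\tilde y\,dt'+\sum_jg_j\xi_j(t)+(0,M(t)).$$

By (14) and Gronwall's inequality, $\sup|\tilde y-\Delta|\le Ce$.

Put $\bar\alpha=\alpha-\hat\alpha$ and $\bar\beta=\beta-\hat\beta$. Define a deterministic function $R$, with $R_j^\pm=R(\tau_j\pm)$, by

$$\begin{gathered}
\dot R=-(A-BP)^\top R,\qquad R_j^-=R_j^+-w_j\langle f_j,R_j^+\rangle/b_j,\\
R(1)=l_{x_1x_0}\tilde x(0)+\varphi_{x_1}^\top\bar\alpha+\psi_{x_1}^\top\bar\beta .
\end{gathered}$$

Then $|R|\le Cd$. We prove, backward in time, that outside the interiors of the windows

$$Y:=\tilde p-P\tilde x-R\simeq0. \tag{19}$$

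At $t=1$ this follows from the terminal residual and Lemma 4.1.

*1. The arcs.* Between the windows,

$$dY=-(A-BP)^\top Y\,dt+dM .$$

Let $\Phi$ be a fundamental matrix of the corresponding homogeneous equation. Then $\Phi^{-1}Y$ is a martingale. If $t'$ is the right end of the interval under consideration, we have $Y(t)=\Phi(t)\Phi(t')^{-1}\mathbb E_tY(t')$. Thus $Y(t')\simeq0$ implies (19) on the whole interval.

*2. The windows.* Write $T_j=[t^-,t^+]$, drop the index $j$, and suppose that $Y(t^+)\simeq0$. Put

$$x^-=\tilde x(t^-),\qquad \xi=\xi(t^+),\qquad m(t)=\tilde p(t^-)+M(t)-M(t^-).$$

Terms of size $O(\delta(d+e))$ are bounded by $Ce$. Hence, on the window,

$$\tilde y(t)\simeq(x^-,m(t))+g\,\xi(t),\qquad \bar S(t)\simeq D(t-\tau)+\langle c,x^-\rangle+\langle f,m(t)\rangle. \tag{20}$$

The second relation uses $\langle n,g\rangle=0$. From $Y(t^+)\simeq0$ we obtain

$$m(t^+)-c\,\xi\simeq P^+(x^-+f\xi)+R^+ .$$

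Since $m$ is a martingale, it follows that

$$m(t)\simeq P^+x^-+R^++w\,\mathbb E_t\xi. \tag{21}$$

Define

$$\xi^0=-\frac{\langle w,x^-\rangle+\langle f,R^+\rangle}{b},\qquad k=1-\frac bD. \tag{22}$$

Substituting (21) in (20), we get

$$\bar S(t)\simeq D\big(t-\tau-\xi^0-k\,\mathbb E_t(\xi-\xi^0)\big).$$

Let $\theta$ be the point of $[t^-,t^+]$ nearest to $\tau+\xi^0$. It is $\mathcal F_{t^-}$-measurable. We have $|\xi^0|\le C(d+e)$ and $d\le\delta^2+e$, so $|\theta-\tau-\xi^0|\le Ce$ for small $\delta$.

The variable $\zeta$ of Proposition 3.1 equals $\xi-(\theta-\tau)$. By (15), the sign conditions of that proposition hold with an error variable whose $L^r$ norm is at most $C\|e\|_r$. Moreover, $r>D/b$ means exactly that $k<1-1/r$. We conclude that $\xi\simeq\xi^0$. Now (21) at $t=t^-$ gives

$$\tilde p(t^-)\simeq P^+x^-+R^++w\,\xi^0=P^-x^-+R^- .$$

Thus $Y(t^-)\simeq0$, and (19) follows by induction over the corners.

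*3. The endpoint conditions.* Let $\bar x$ be the deterministic solution of

$$\dot{\bar x}=(A-BP)\bar x-BR,\qquad \bar x(0)=\tilde x(0),$$

with jumps $f_j\bar\xi_j$ at the corners. Here $\bar\xi_j$ is given by the formula for $\xi^0$ in (22), with $\bar x(\tau_j-)$ in place of $x^-$. Put $\bar p=P\bar x+R$. Substitution in (7) shows that $\bar y=(\bar x,\bar p)$ is a Jacobi field, and clearly $|\bar y|\le Cd$.

Between the windows, $\tilde x$ satisfies the same equation as $\bar x$ with the additional term $-BY\simeq0$. Across a window, $\tilde x(t^+)\simeq x^-+f\xi^0$. Therefore $\Delta\simeq\bar y$ outside the interiors of the windows.

Now expand the endpoint residuals by Lemma 4.1 and take expectations. Since $\|d\|_r\le2a$ is small, $\min(\alpha_i,-\mathbb E\varphi_i(q))$ equals $\bar\alpha_i$ for inactive $i$, and equals $-\mathbb E\varphi_i(q)$ for $i\in I_1$. It follows that $(\bar y,\bar\alpha,\bar\beta)$ satisfies (8) up to an error $C\|e\|_r$.

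The residual of (8) is a continuous, positively homogeneous function of the finite-dimensional vector $(\bar y(0),\bar\alpha,\bar\beta)$. By (K) it vanishes only at zero. Hence

$$|\bar y(0)|+|\bar\alpha|+|\bar\beta|\le C\|e\|_r .$$

*4. Conclusion.* We now have $R\simeq0$, and $\Delta\simeq0$ outside the interiors of the windows. In each window, (22) and (21) give $\xi\simeq0$ and $m\simeq0$. By (20), $\bar S(t)\simeq D(t-\tau)$. Then (15) implies $\int_{t^-}^{t^+}|\chi-\mathbf 1_{t<\tau}|\,dt\simeq0$, and (20) shows that $\Delta\simeq0$ in the window too. By (16) and (13),

$$\|d\|_r\le C\omega(\delta)\|d\|_r+CK_\delta\big(\|z\|_r+\|d\mathbf 1_{d>a}\|_r\big).$$

It remains to fix $\delta$ so that $C\omega(\delta)\le1/2$. □

### 4.2 Necessity

The next lemma turns solutions of the linearized relations into paths with small residuals.

**Lemma 4.2** *Let $y=\hat y+\Delta$ be paths depending on $\varepsilon\to0$, with $\sup|\Delta|=O(\varepsilon)$. Let $\tau_j^\varepsilon=\tau_j+O(\varepsilon)$, with $\tau_0^\varepsilon=0$ and $\tau_{N+1}^\varepsilon=1$, and put $u=u_j(y)$ on $[\tau_j^\varepsilon,\tau_{j+1}^\varepsilon)$. Then, uniformly in $t$,*

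$$\int_0^t\big(F(y,u)-F(\hat y,\hat u)\big)dt'=\int_0^t\mathcal A\Delta\,dt'+\sum_{j=1}^Ng_j\,(t\wedge\tau_j^\varepsilon-t\wedge\tau_j)+o(\varepsilon).$$

*If, in addition, $\bar S_j\le o(\varepsilon)$ before $\tau_j^\varepsilon$ and $\bar S_j\ge-o(\varepsilon)$ after it, for all $j$, then $\operatorname{ess\,sup}_t\operatorname{dist}((y,u),\Gamma)=o(\varepsilon)$.*

**Proof.** Between $\tau_j$ and $\tau_j^\varepsilon$ the integrand on the left is $\operatorname{sign}(\tau_j^\varepsilon-\tau_j)\,g_j+O(\varepsilon)$. Elsewhere it differs from $\mathcal A\Delta$ by $o(\varepsilon)$ in $L^1$, by dominated convergence. This proves the first claim.

Outside intervals of length $O(\varepsilon)$ around the corners, $(y,u)\in\Gamma$. On these intervals $S_j(y)=\bar S_j+O(\varepsilon^2)$. If $S_j(y)$ has the wrong sign for the branch in use, its size is therefore $o(\varepsilon)$. Since $n_j\ne0$, a displacement of $y$ by $o(\varepsilon)$ corrects the sign. The branches are Lipschitz, so the second claim follows. □

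Given a Jacobi field $\bar y$ on $[t_0,1]$, define its *$\varepsilon$-lift* by $\tau_j^\varepsilon=\tau_j+\varepsilon\bar\xi_j$ for the corners $\tau_j>t_0$, and

$$\Delta(t)=\varepsilon\bar y(t)+\sum_{j:\ t_0<\tau_j<1}g_j\big(t\wedge\tau_j^\varepsilon-t\wedge\tau_j-\varepsilon\bar\xi_j\mathbf 1_{t\ge\tau_j}\big).$$

This spreads each jump over the interval between $\tau_j$ and $\tau_j^\varepsilon$. By (7), $\bar S_j(t)=D_j(t-\tau_j^\varepsilon)+O(\varepsilon^2)$ when $t-\tau_j=O(\varepsilon)$. Hence the lift satisfies the sign conditions of Lemma 4.2 at these corners, and it satisfies the integrated Hamiltonian system up to $o(\varepsilon)$.

**Proposition 4.2** *Let $1<r\le\infty$. Suppose that (5) holds on the basis generated by a scalar Brownian motion. Then (K) and (J) hold, and $r>r_*$.*

**Proof.** *1. Condition (K).* Given a solution of (8), take the $\varepsilon$-lift of $\bar y$ together with the multipliers $\hat\alpha+\varepsilon\bar\alpha$ and $\hat\beta+\varepsilon\bar\beta$. This deterministic process has $z=o(\varepsilon)$ and

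$$\varepsilon\big(|\bar y(0)|+|\bar\alpha|+|\bar\beta|\big)\le d=O(\varepsilon).$$

By (5), the solution is zero.

*2. Finite probability spaces.* The processes constructed below live on finite spaces, with filtrations that change at finitely many deterministic times $t_i\in(0,1)$. They satisfy $d+z=O(\varepsilon)$. We claim that, for small $\varepsilon$,

$$\|\Delta(t)\|_r\le\kappa\|z\|_r\qquad\text{for every }t. \tag{23}$$

Generate the branching at $t_i$ from the Brownian increment over $[t_i-\delta',t_i]$, with $\delta'$ small. Let $M'$ be the Brownian martingale with terminal value $M(1)$. It coincides with $M$ outside the intervals $(t_i-\delta',t_i)$. Replace $M$ by $M'$ and $p$ by $p+M'-M$. On those intervals, replace $u$ by a minimizing branch at the new value of $y$.

The new residual is at most $z+O(\delta')$, and the new deviation is $O(\varepsilon)+O(\delta')$. Applying (5) and letting $\delta'\to0$ proves (23).

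In the remaining steps $\alpha=\hat\alpha$ and $\beta=\hat\beta$. At some time $t_0>0$ an event $G$ of probability $\gamma$ is revealed. Before $t_0$, and outside $G$, the pair $(y,u)$ equals $(\hat y,\hat u)$. The terms of $z$ that involve expectations are then $O(\gamma\varepsilon)$.

*3. A bound for $P$.* Suppose that $P$ exists on $[t_0,1]$, where $t_0\in(0,1)$ is not a corner. Let $v$ be a unit vector. On $G$, from time $t_0$ on, follow the $\varepsilon$-lift of the Jacobi field with $\bar y(t_0)=(v,P(t_0)v)$. Put

$$M(t)=\varepsilon(\mathbf 1_G-\gamma)\,P(t_0)v\,\mathbf 1_{t\ge t_0}.$$

This field satisfies $\bar p(1)=l_{x_1x_1}\bar x(1)$, so its terminal residual is $o(\varepsilon)$. The jump of $p$ at $t_0$ is absorbed by $M$ up to $O(\gamma\varepsilon)$. Thus $z\le\varepsilon(\mathbf 1_G+C\gamma)+o(\varepsilon)$, with $C$ independent of $\varepsilon$ and $\gamma$. Letting $\varepsilon\to0$ in (23) at $t=t_0$, we obtain

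$$\gamma^{1/r}|P(t_0)v|\le\kappa(\gamma^{1/r}+C\gamma).$$

Since $r>1$, the limit $\gamma\to0$ gives $|P(t_0)v|\le\kappa$. Hence $P$ cannot blow up. Once it has been started on an arc, it extends to the left end of that arc.

*4. The corners.* Suppose that $P$ exists and is bounded on $(\tau_j,1]$. Drop the index $j$ and put $k=1-b/D$, so that $\langle f,w\rangle=-kD$. We must show that $k<1-1/r$. We may assume $k>0$, and then $f\neq0$.

Take any $k$-pattern, independent of $G$, and prolong it so that $\sigma_+>k\max|\zeta|$. Use the time scale $t=\tau+\varepsilon\sigma$, and put $t_0=\tau+\varepsilon\sigma_-$. On $G$, switch branches at $\tau+\varepsilon\zeta$ and set

$$\Delta(t)=\varepsilon\big[g\,(\sigma\wedge\zeta-\sigma\wedge0)+(0,wZ(\sigma))\big],\qquad \sigma_-\le\sigma<\sigma_+ .$$

For $\sigma\ge\sigma_+$, follow the $\varepsilon$-lift of the Jacobi field on $[\tau,1]$ with initial value $\zeta\,(f,P^+f)$. Let $M=0$ before $t_0$, and afterwards

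$$M(t)=\varepsilon w\big(\mathbf 1_G\,Z(\sigma\wedge\sigma_+)-\gamma Z(\sigma_-)\big).$$

This is a martingale.

On $G$ we have $\bar S=\varepsilon D(\sigma-kZ(\sigma))$ for $\sigma_-\le\sigma<\sigma_+$. For bounded $\sigma\ge\sigma_+$ we have $\bar S=\varepsilon D(\sigma-k\zeta)+o(\varepsilon)$. By (11) and the choice of $\sigma_+$, the sign conditions of Lemma 4.2 hold.

The mismatch between the two definitions of $\Delta$ at $\sigma_+$ is, up to $o(\varepsilon)$,

$$\varepsilon\big[g\zeta+(0,wV)-\zeta(f,P^+f)\big]=\varepsilon\,\big(0,\,w(V-\zeta)\big).$$

Consequently,

$$z\le\varepsilon\big(\mathbf 1_G|w|\,|V-\zeta|+C\gamma\big)+o(\varepsilon),\qquad |\Delta(\tau+\varepsilon\sigma_+)|\ge\varepsilon\mathbf 1_G|f|\,|\zeta|-o(\varepsilon),$$

where $C$ may depend on the pattern. Apply (23), and let first $\varepsilon$ and then $\gamma$ tend to zero. The result is

$$|f|\,\|\zeta\|_r\le\kappa\,|w|\,\|V-\zeta\|_r .$$

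Proposition 3.2 gives $k<1-1/r$, that is, $b>0$ and $r>D/b$. In particular, $P$ continues across the corner by (9). Alternating steps 3 and 4 proves (J) and $r>r_*$. □

**Remark 4.1** Condition (K) alone is equivalent to ordinary subregularity. Its necessity is step 1 above. For sufficiency, note that a deterministic process has $M=0$. By (14), $\langle n_j,\Delta\rangle$ is then constant on $T_j$ up to $Ce$. Thus (15) gives the second relation in (7) up to $Ce$, and $\Delta$ is within $Ce$ of a Jacobi field outside the windows. The endpoint argument in the proof of Proposition 4.1 bounds this field and the variations of the multipliers by $Ce$. Finally, (14)–(16) give $d\le Ce$, and one chooses $\delta$ small.

### 4.3 The characterization

**Theorem 4.1** *Let Assumption 2.1 hold and let $1<r\le\infty$. The following statements are equivalent.*

*(a) System (2) is $r$-subregular at $\hat s$.*

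*(b) Implication (5) holds, with some $a>0$ and $\kappa$, on the basis generated by a scalar Brownian motion.*

*(c) Conditions (K) and (J) hold, and $r>r_*$.*

*(d) There exist $a>0$ and $\kappa$ such that (18) holds for every process on every basis.*

**Proof.** The implications (d)⇒(a)⇒(b) are immediate. Proposition 4.2 gives (b)⇒(c), and Proposition 4.1 gives (c)⇒(d). □

At and below the critical exponent a Hölder estimate remains.

**Corollary 4.1** *Let Assumption 2.1, (K) and (J) hold. Let $1\le r\le r_*$ and $0<\vartheta<r/r_*$. Then there exist $a>0$ and $\kappa$ such that $\|d\|_r\le\kappa\|z\|_r^\vartheta$ whenever $d\le a$ and $z\le a$ almost surely.*

**Proof.** Apply Theorem 4.1 with the exponent $r_1=r/\vartheta>r_*$. Then use $\|d\|_r\le\|d\|_{r_1}$ and $\|z\|_{r_1}\le a^{1-\vartheta}\|z\|_r^\vartheta$. □

**Example 4.1** For $0<k<1$, minimize $x_3(1)-\frac k2x_1(1)^2$ subject to

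$$\dot x_1=u,\quad \dot x_2=1,\quad \dot x_3=x_2u,\quad u\in[0,1],\quad x(0)=(-\tfrac12,-\tfrac12,0).$$

The data may be modified far from the reachable set to meet the boundedness requirements. Let $\hat u=\mathbf 1_{t<1/2}$ and $v=u-\hat u$. Denote by $m_\pm$ the integrals of the positive and negative parts of $v$. The cost $\mathcal J$ is quadratic, and

$$\mathcal J'(\hat u)v=\int_0^1(t-\tfrac12)v\,dt\ge\tfrac12(m_+^2+m_-^2),\qquad \mathcal J''(\hat u)(v,v)=-k(m_+-m_-)^2. \tag{24}$$

Therefore $\mathcal J(u)-\mathcal J(\hat u)\ge\frac{1-k}4\|v\|_{L^1}^2$ for every admissible $u$.

The switching function is $S=p_1+p_3x_2$, and $\hat p_1=0$, $\hat p_3=1$. At the corner,

$$D=1,\quad f=(1,0,0),\quad c=(0,1,0),\quad P^+=\operatorname{diag}(-k,0,0),\quad b=1-k .$$

Since $B=0$, condition (J) holds. Since $x(0)$ is fixed, (K) follows. Thus

$$r_*=\frac1{1-k}.$$

For $k\ge1/2$ the mean square estimate fails. This happens although $\hat u$ is a global minimizer with quadratic growth and the system is subregular in the ordinary sense.

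The example also shows that exponents above $r/r_*$ cannot be admitted in Corollary 4.1. Take the pattern (12), extended by $Z=1/k$ for $\sigma<0$. Put $\varepsilon=a'\lambda^{-L}$, with $a'>0$ small, and define

$$u=\mathbf 1_{t<1/2+\varepsilon\zeta},\qquad p_1(t)=-k\varepsilon Z\Big(\frac{t-1/2}{\varepsilon}\Big),\qquad p_2(t)=\mathbb E_t\!\int_t^1u\,dt',\qquad p_3=1 .$$

With the corresponding state and martingale, and $\beta=-p(0)$, all relations in (2) hold except the terminal condition for $p_1$. We have $d+z\le Ca'$, and

$$\|d\|_r\ge a'\lambda^{-L},\qquad \|z\|_r=(1-k)\,a'\varrho^{L/r}.$$

Letting $L\to\infty$, we see that a Hölder estimate with exponent $\vartheta$ requires $\vartheta\le r\log\lambda/\log(1/\varrho)$. This bound tends to $r/r_*$ as $\lambda\to1$.

## 5 Problems with a free terminal state

In this section $x(0)=x^0$ is the only endpoint constraint, and $\varphi_0$ depends only on $x(1)$. The set $U$ is compact, and $h$, $h_x$ are bounded and Lipschitz on $\mathbb R^n\times U$. We denote by $\mathcal J(u)$ the cost of a deterministic control.

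Given a continuous adapted $x$ and a progressively measurable control $u$, solve path by path

$$-\dot\pi=h_x(x,u)^\top\pi,\qquad \pi(1)=\nabla\varphi_0(x(1)).$$

The *adjoint process* of $(x,u)$ is $p(t)=\mathbb E[\pi(t)|\mathcal F_t]$. It is bounded and satisfies

$$p(t)=\mathbb E_t\Big[\nabla\varphi_0(x(1))+\int_t^1h_x(x,u)^\top p\,dt'\Big]. \tag{25}$$

It therefore has a càdlàg version that solves the adjoint equation in (2) with some martingale $M$.

### 5.1 Mean square estimate for affine problems

The next theorem does not use Assumption 2.1. In particular, simultaneous switchings are allowed.

**Theorem 5.1** *Let $U$ be convex and compact. Let $h=h_0(x)+h_1(x)u$, where $h_0,h_1$ are of class $C^2$ and are bounded together with their first and second derivatives. Suppose that, for some $c>0$,*

$$\mathcal J'(\hat u)v+\mu\,\mathcal J''(\hat u)(v,v)\ge c\|v\|_{L^1}^2 \tag{26}$$

*for all admissible variations $v=u-\hat u$ with $\|v\|_{L^1}\le c$. If $\mu=1$, then (18) holds with $r=2$. For each $\mu\in[0,1)$ there is such a problem which satisfies (26) and is not $2$-subregular.*

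**Proof.** Let $\mu=1$. We may assume that $\|d\|_2$ and $\|z\|_2$ are finite. Let $(y',u')$ be the nearest point selection from Subsection 4.1, and put $v=u'-\hat u$. Let $\tilde x$ be the undisturbed trajectory of $u'$, and $\tilde p$ the adjoint process of $(\tilde x,u')$.

Gronwall's inequality gives $\sup|x-\tilde x|\le Cz$. From (25) and the definition of $z$,

$$|p-\tilde p|(t)\le C\,\mathbb E_t\Big[z+\int_t^1|p-\tilde p|\,dt'\Big].$$

Iteration yields $|p-\tilde p|(t)\le C\,\mathbb E_tz$. Put $z^*=z+\sup_t\mathbb E_tz$, so that $\|z^*\|_2\le3\|z\|_2$.

Since $(y',u')\in\Gamma$, we have $\langle\tilde p,h_1(\tilde x)v\rangle\le Cz^*|v|$. The processes $\tilde x$ and $v$ are adapted, so the pathwise adjoint can be replaced by $\tilde p$ under the expectation:

$$\mathbb E\,\mathcal J'(u')v=\mathbb E\int_0^1\langle\tilde p,h_1(\tilde x)v\rangle\,dt\le C\,\mathbb E\big[z^*\|v\|_{L^1}\big]. \tag{27}$$

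The functional $\mathcal J$ is twice continuously differentiable on $L^1$. Hence (26) gives $a>0$ such that $\mathcal J'(u')v\ge\frac c2\|v\|_{L^1}^2$ whenever $\|v\|_{L^1}\le2a$. On the other paths,

$$\mathcal J'(u')v\ge-\frac Ca\|v\|_{L^1}^2,\qquad \|v\|_{L^1}\le d+z\le2(z+d\,\mathbf 1_{d>a}).$$

Together with (27), this bounds the $L^2$ norm of $\|v\|_{L^1}$ by the right-hand side of (18).

Finally, $|\tilde x-\hat x|\le C\|v\|_{L^1}$ and $|\tilde p-\hat p|(t)\le C\,\mathbb E_t\|v\|_{L^1}$. The adjoint equation and the initial transversality condition bound $M$ and $\beta-\hat\beta$. Doob's inequality now gives (18).

For the last statement take Example 4.1 with $k=1/2$. By (24), condition (26) holds for every $\mu\in[0,1)$. Since $r_*=2$, Theorem 4.1 shows that the system is not $2$-subregular. □

### 5.2 Small noise

Fleming [6] obtained small noise expansions in regions where the deterministic value function is smooth. Estimate (18) gives the order of convergence also across corners.

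Let $W$ be a Brownian motion with respect to a basis, and let $\Sigma$ be a constant matrix of any rank. Consider the problem

$$\text{minimize }\ \mathbb E\varphi_0(x(1)),\qquad dx=h(x,u)\,dt+\varepsilon\Sigma\,dW,\quad x(0)=x^0, \tag{28}$$

over progressively measurable controls with values in $U$.

**Theorem 5.2** *Let Assumption 2.1 and (J) hold, and let every minimizing sequence of $\mathcal J$ converge to $\hat u$ in $L^1$. Then for each $r\in[1,\infty)$ there is $C_r$ such that, for $0<\varepsilon\le1$, every optimal pair $(x,u)$ of (28) and its adjoint process $p$ satisfy*

$$\Big\|\sup_t|x-\hat x|+\sup_t|p-\hat p|+\|u-\hat u\|_{L^1}\Big\|_r\le C_r\,\varepsilon .$$

**Proof.** Condition (K) holds here. Indeed, a solution of (8) satisfies $\bar p=P\bar x$ and $\bar x(0)=0$, so it is zero.

The stochastic maximum principle gives $(y,u)\in\Gamma$ almost everywhere (see [15, Chapter 3]). For additive noise it follows from pathwise needle variations on events of $\mathcal F_t$, and so holds on any basis. With $\beta=-p(0)$, the residual is therefore $z=\varepsilon\sup|\Sigma W|$.

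We may assume $r>r_*$. Since $d\le C+z$, by (18) it suffices to prove that $\mathbb P(d>a)\le Ce^{-c/\varepsilon}$ for some $c>0$. We call events satisfying such a bound *negligible*.

Let $\mathcal V$ be the deterministic value function, which is Lipschitz, and put $\Theta(t)=\mathcal V(t,x(t))$. For a stopping time $\theta\le1$, Gronwall's inequality gives

$$\Theta(1)-\Theta(\theta)\ge-C\varepsilon\sup_{t\ge\theta}|W(t)-W(\theta)| .$$

On any event in $\mathcal F_\theta$ we may replace $u$, after time $\theta$, by a deterministic control that is $\varepsilon$-optimal from $(\theta,x(\theta))$. By Lipschitz continuity, this control can be chosen measurably from a countable family. Optimality of $u$ then gives $\mathbb E[\Theta(1)-\Theta(\theta)|\mathcal F_\theta]\le C\varepsilon$. The two inequalities imply, for some $C_0$,

$$\mathbb E\big[\,|\Theta(1)-\Theta(\theta)|\ \big|\ \mathcal F_\theta\big]\le C_0\varepsilon .$$

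Hence the conditional mean of $|\Theta(\theta')-\Theta(\theta)|$ is at most $2C_0\varepsilon$ for every later stopping time $\theta'\le1$. After any stopping time, the continuous process $\Theta$ therefore moves by $4C_0\varepsilon$ with conditional probability at most $1/2$. Iterating, as in the usual proof of the John–Nirenberg inequality, we obtain

$$\mathbb P\big(\sup_t|\Theta(t)-\Theta(0)|>4C_0\varepsilon i\big)\le2^{-i},\qquad i=1,2,\dots$$

Path by path,

$$\mathcal J(u)-\mathcal J(\hat u)\le\Theta(1)-\Theta(0)+C\varepsilon\sup|W| .$$

Fix $a'>0$. By the assumption on minimizing sequences and Gronwall's inequality,

$$\|u-\hat u\|_{L^1}+\sup|x-\hat x|+\sup|\pi-\hat p|\le a'$$

outside a negligible event $G$. Since $\pi$ is bounded, $|p(t)-\hat p(t)|\le a'+C\,\mathbb E_t\mathbf 1_G$. The event $\{\sup_t\mathbb E_t\mathbf 1_G>a'\}$ has probability at most $\mathbb P(G)/a'$, so it is negligible too. Outside these two events, the adjoint equation gives $d\le Ca'$. Choosing $a'$ with $Ca'\le a$ completes the proof. □
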